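# When resampling and reweighting lead stochastic gradient descent to the global minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods with the same expected update can settle at different minimizers of a nonconvex loss. An, Ying and Zhu showed this for resampling and reweighting on solvable examples, and left open the multi-dimensional case with state-dependent noise. We determine which methods select the global minimizer. The answer depends on one number at each point: the positive root $\beta$ of $\mathbb E\exp(-\beta\langle G,\nabla V\rangle)=1$, where $V$ is the loss and $G$ is the stochastic gradient. In any dimension, the long-run distribution of the discrete iterates is Gibbs, to exponential order, if and only if $\beta$ is constant. A memoryless first-order method selects the global minimizers of all admissible landscapes if and only if $\beta$ is a function of the loss value alone. Resampling, reweighting and gradient-norm importance sampling all fail this test. We construct an unbiased resampling–reweighting scheme that attains the Gibbs law whenever such a scheme can, and a scheme with signed weights that needs only two sample gradients per step.

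## 1 Introduction

When the groups of a population are sampled in the wrong proportions, one can restore the population loss by resampling or by reweighting. Both corrections give unbiased gradients, yet stochastic gradient descent (SGD) responds to them differently. An, Ying and Zhu (2021) gave losses on which resampled SGD prefers the global minimizer and reweighted SGD prefers a worse one. Their long-run analysis uses a diffusion approximation, either in one dimension or with piecewise constant covariance. They note that the general multi-dimensional case is open.

An and Ying (2021) then asked for *faithful* stochastic optimization, meaning a way of sampling and weighting under which SGD prefers the global minimizer whatever the shapes of the wells. They proposed sampling in proportion to gradient norms. This leaves two questions. Can a choice of sampling make SGD faithful? If so, what distinguishes the faithful methods?

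**Main contributions.** We answer both questions for the discrete algorithm, in every dimension, with state-dependent, anisotropic and non-Gaussian noise.

1. On a given landscape, one scalar identity is necessary and sufficient for the Gibbs law (Theorem 1). When it holds, logarithmically decaying learning rates give global convergence on average (Corollary 2).
2. A method is faithful if and only if it satisfies this identity at a temperature that depends only on the loss value (Theorem 3). The standard schemes, including that of An and Ying, are therefore not faithful (Corollary 4).
3. The identity can be enforced through the sampling probabilities, through the learning rate, or through a signed weight computed from two samples (Theorem 5). On the other hand, unbiased sampling can also be made to select any isolated local minimizer (Corollary 6).

**Related work.** The closest general results are those of Azizian, Iutzeler, Malick and Mertikopoulos (2024, 2025). For noise with everywhere nondegenerate covariance, they express the long-run distribution and the global hitting time of SGD through minimum-weight trees and forests, whose edge weights solve path optimization problems. They observe that the selected state need not be a global minimizer, and they evaluate their formulas for isotropic Gaussian noise. We address the inverse problem of finding the methods for which the selected state is always a global minimizer. We know of no earlier solution to it.

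Global convergence with injected Gaussian noise is classical (Gelfand and Mitter, 1991). Noise whose size depends on the loss is studied by Wojtowytsch (2021) and by Engquist, Ren and Yang (2022).

Several of our ingredients are known.

- The root $\beta$ is the Cramér–Lundberg exponent of ruin theory (Asmussen and Albrecher, 2010).
- Our identity is a Hamilton–Jacobi equation. Freidlin and Wentzell (2012, Section 4.3) use such equations to identify the quasi-potential within one basin. Hu et al. (2019) apply quasi-potentials to diffusion models of SGD.
- Our test-function arguments follow ideas of Barron and Jensen (1990), Clarke et al. (1998), and Feng and Kurtz (2006).
- The depth $H$ below is that of Hajek (1988).
- The two-sample scheme borrows the idea of a sign choice driven by a subsampled gradient from Bierkens, Fearnhead and Roberts (2019) and from Mauri and Zanella (2024).

## 2 Problem setup

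A population has $n$ groups with proportions $a_i>0$, $\sum_i a_i=1$, and losses $V_i:\mathbb R^d\to\mathbb R$. A group may be a single example. The population loss is $V=\sum_i a_iV_i$. A *resampling–reweighting scheme* uses the unbiased gradient

$$G=\frac{a_i}{q_i}\nabla V_i(\theta)\quad\text{with probability }q_i. \tag{1}$$

Resampling is the case $q=a$. In reweighting, $q$ is the vector of biased sampling proportions. We allow $q$ to depend on $\theta$, and we also consider gradients not of the form (1).

**Landscapes.** A *landscape* is a function $V$ with locally Lipschitz gradient, together with a ceiling $h$, such that:

- $\Omega=\{V\le h\}$ is nonempty, compact and connected;
- the critical set $\mathcal K=\{\theta\in\Omega:\nabla V(\theta)=0\}$ lies in $\{V<h\}$ and has finitely many components, each connected by Lipschitz paths.

Every coercive Morse or real-analytic function with bounded critical set qualifies when $h$ is large. We write $V_*=\min V$.

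**Kernels.** Let $\nu_\theta$ be the law of $G$ at $\theta\in\Omega$, depending measurably on $\theta$. Set

$$\Lambda(\theta,p)=\mathbb E_\theta\, e^{-\langle p,G\rangle}.$$

The kernel $\nu$ is *regular* if the following hold for some $M,c>0$.

- **(K1)** $|G|\le M$ and $|\mathbb E_\theta G|\le M|\nabla V(\theta)|$.
- **(K2)** $\mathbb E_\theta[GG^T]\succeq c\,\mathrm{Id}$ in a neighborhood of $\mathcal K$.
- **(K3)** On $\Omega\setminus\mathcal K$, one has $\langle\mathbb E_\theta G,\nabla V(\theta)\rangle>0$, and $\nu_\theta$ is locally Lipschitz in the Wasserstein distance $\mathcal W_1$.

The noise may be finitely supported, degenerate away from $\mathcal K$, and discontinuous at $\mathcal K$.

**Runs.** With learning rate $\eta$ and any initial distribution on $\Omega$, the iteration is

$$\theta_{k+1}=\begin{cases}\theta_k-\eta G_k,&\text{if this point lies in }\Omega,\\ \theta_k,&\text{otherwise.}\end{cases}$$

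The ceiling serves to keep the state space compact; see Remark 13. In an *exact run*, the conditional law of $G_k$ given the past is $\nu_{\theta_k}$.

In an *approximate run*, the $G_k$ are uniformly bounded, and this conditional law is within $\mathcal W_1$-distance $\delta_\eta$ of $\nu_\theta$ for some $\theta$ with $|\theta-\theta_k|\le\delta_\eta$. Here $\delta_\eta$ is deterministic and tends to $0$ with $\eta$. Exact runs are a special case.

The occupation measure of a run of length $N=N_\eta$ is

$$\pi_\eta=\frac1N\sum_{k<N}\operatorname{Law}(\theta_k).$$

Any stationary distribution has this form, with $N$ as large as we like. We write $\pi_\eta\asymp e^{-I/\eta}$ for the large deviation principle as $\eta\to0$:

$$\limsup\eta\log\pi_\eta(F)\le-\inf_F I,\qquad \liminf\eta\log\pi_\eta(O)\ge-\inf_O I,$$

for closed $F\subset\Omega$ and relatively open $O\subset\Omega$.

## 3 Large deviation analysis

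A one-dimensional example shows which quantity matters. On a slope $V'=m\in(0,1)$, let $G=\pm1$ with probabilities $(1\pm m)/2$. By the gambler's ruin formula, the chance of climbing a height $\Delta$ is of order $e^{-\beta\Delta/\eta}$, where

$$\beta=\frac1m\log\frac{1+m}{1-m}.$$

This is the positive root of $\mathbb E e^{-\beta mG}=1$. The diffusion approximation gives the different value $2/(1-m^2)$, so we work with the discrete iteration throughout.

For a regular kernel and $\theta\notin\mathcal K$, the function $b\mapsto\Lambda(\theta,b\nabla V(\theta))$ is strictly convex. At $b=0$ it equals $1$ and has negative slope. Define the *exponent*

$$\beta(\theta)=\sup\{b>0:\Lambda(\theta,b\nabla V(\theta))<1\}.$$

It is finite exactly when $\langle G,\nabla V\rangle<0$ has positive probability. In that case it is the unique positive root of

$$\mathbb E_\theta\exp\big(-\beta\,\langle G,\nabla V(\theta)\rangle\big)=1. \tag{2}$$

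For $z\in\mathcal K$ with $V(z)>V_*$, let $s(z)$ be the infimum of the levels $s$ such that the component of $\{V\le s\}$ containing $z$ contains a point of lower loss. The *depth* of the landscape is $H=\max_z\,(s(z)-V(z))$. We set $H=0$ if there is no such $z$.

**Theorem 1 (Gibbs law).** *Consider a regular kernel on a landscape, and let $0<\beta_0<\infty$.*

*(a) If $\beta\equiv\beta_0$ on $\Omega\setminus\mathcal K$, then all approximate runs with $\liminf\eta\log N>\beta_0(h-V_*)$ satisfy*

$$\pi_\eta\asymp\exp\big(-\beta_0(V-V_*)/\eta\big). \tag{3}$$

*(b) If $\beta\equiv\beta_0$, then all approximate runs with $\liminf\eta\log N>\beta_0H$ satisfy*

$$\limsup\eta\log\pi_\eta\{V\ge V_*+\delta\}<0\quad\text{for every }\delta>0.$$

*(c) Conversely, if (3) holds for one family of exact runs with $\eta\log N\to\infty$, then $\beta\equiv\beta_0$.*

Equation (2) constrains only the projection of $G$ on the gradient. The noise in the other $d-1$ directions changes the routes between wells, but does not affect (3). The theorem does not require unbiasedness or a finite-sum structure.

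**Corollary 2 (annealing).** *Suppose $\beta\equiv\beta_0$, and use the learning rates $\eta_k=\gamma/\log(k+2)$ with $\gamma>\beta_0H$. Then, from any initial point and for every $\delta>0$,*

$$\frac1N\sum_{k<N}\mathbb P\big(V(\theta_k)\ge V_*+\delta\big)\to0.$$

The proofs are in Appendix A.

## 4 Faithfulness analysis

Selecting the global minimizer is a much weaker property than (3). We now show that a method which has this property on every landscape must nevertheless satisfy (2) at a temperature determined by the loss.

A first-order method sees the losses $\ell=(\ell_i)$ and the gradients $g=(g_i)$ of the groups at the current point. Put $\bar\ell=\sum_i a_i\ell_i$ and $m=\sum_i a_ig_i$, and define

$$\mathcal C=\{g:\ \min_i\langle g_i,m\rangle<0\},\qquad \mathcal S=\{g:\ m=0,\ \operatorname{span}_i g_i=\mathbb R^d\}.$$

The set $\mathcal A=\mathcal C\cup\mathcal S$ is open. Indeed, at a point of $\mathcal S$ every unit vector has negative inner product with some $g_i$, and this persists under perturbation.

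A landscape with smooth $V_i$ is *admissible* if $(\nabla V_i(\theta))_i\in\mathcal A$ throughout $\Omega$. This means that the sample gradients span at critical points, and that elsewhere the full-gradient direction harms at least one group. Every smooth landscape $V$ has admissible decompositions, for example $V\pm R\theta_j$, $j\le d$, with equal proportions and $R$ large. Theorem 5(a) will show that no regular scheme of the form (1) has a Gibbs law without admissibility.

Fix $n$, $d$ and $a$. A *rule* measurably assigns a law of $G$ to each $(\ell,g)\in\mathbb R^n\times\mathcal A$, subject to three conditions.

- **(R1)** Near each point, $|G|\le M$ and $|\mathbb EG|\le M|m|$ for some $M$.
- **(R2)** Near each point of $\mathbb R^n\times\mathcal S$, $\mathbb E[GG^T]\succeq c\,\mathrm{Id}$ for some $c>0$.
- **(R3)** On $\mathbb R^n\times\mathcal C$, the law is locally $\mathcal W_1$-Lipschitz, $\langle\mathbb EG,m\rangle>0$, and $\mathbb P(\langle G,m\rangle<0)>0$.

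A rule may be biased, use minibatches, or add bounded noise. It induces a regular kernel on every admissible landscape. Its exponent $\beta(\ell,g)$, for $g\in\mathcal C$, is the positive root of $\mathbb E e^{-\beta\langle G,m\rangle}=1$.

A rule is *faithful* if, on every admissible landscape, all exact runs with $\eta\log N\to\infty$ satisfy $\pi_\eta\{V\ge V_*+\delta\}\to0$ for every $\delta>0$.

**Theorem 3 (characterization).** *Let $n\ge d+2$. A rule is faithful if and only if there is a function $b$ such that*

$$\beta(\ell,g)=b(\bar\ell)\quad\text{on }\mathbb R^n\times\mathcal C. \tag{4}$$

*More precisely, for exact runs with $\eta\log N\to\infty$:*

*(a) If (4) holds, then on every admissible landscape*

$$\pi_\eta\asymp\exp\Big(-\frac1\eta\int_{V_*}^{V}b(s)\,ds\Big).$$

*This part does not need $n\ge d+2$.*

*(b) If (4) fails, there is an admissible landscape with a unique global minimizer, and a neighborhood $B$ of that minimizer, such that $\limsup\eta\log\pi_\eta(B)<0$ for all initial distributions.*

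In particular, a rule that uses only gradients is faithful exactly when its exponent is constant.

**Corollary 4.** *Let $n\ge d+2$. If multiplying all $g_i$ by $s>0$ multiplies $G$ by $s$ in law, then the rule is not faithful. This covers resampling, reweighting with any fixed proportions, the rule $q_i\propto a_i|g_i|$ of An and Ying, and averages of a fixed number of independent draws from any of them.*

The proofs are in Appendix B.

## 5 Schemes with a constant exponent

Since (2) is one equation, one adjustable parameter is enough to satisfy it. Fix $\beta_0>0$, and write $g_i=\nabla V_i(\theta)$ and $m=\nabla V(\theta)$.

**Aligned resampling.** For $m\ne0$, let $s_i=\langle g_i,m\rangle/|m|$, with positive and negative parts $s_i^\pm$. Use (1) with

$$q_i=(1-t)a_i+t\,\frac{a_is_i^+}{\sum_ja_js_j^+},$$

where $t\in(0,1)$ solves

$$\sum_iq_i\exp\big(-\beta_0|m|\,a_is_i/q_i\big)=1. \tag{5}$$

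For $m=0$, use $q=a$. Groups that oppose the population gradient are drawn less often and receive larger weights.

**Calibrated learning rate.** Start from any unbiased rule. On $\mathcal C$, replace $G$ by $(\beta(\ell,g)/\beta_0)\,G$. On $\mathcal S$, leave it unchanged.

**Two-sample scheme.** Draw $i$ and $j$ independently from $a$. Set $G=Xg_i$, where $X\in[-1,1]$ has conditional density

$$\tfrac12\Big(1+\beta_0\langle g_i,g_j\rangle\operatorname{sgn}(x)\,(1-|x|)\Big). \tag{6}$$

**Theorem 5.** *In (a) and (c), consider a landscape with smooth $V_i$, and suppose $|\nabla V_i|\le L$ on $\Omega$ and $\beta_0L^2\le1$.*

*(a) If the landscape is admissible, (5) has a unique solution, and aligned resampling is a regular kernel with bounded weights and exponent $\beta_0$. If it is not admissible, no regular kernel of the form (1) has a long-run law (3), at any temperature.*

*(b) For any $\beta_0>0$, calibration turns every unbiased rule into a faithful rule with exponent $\beta_0$.*

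*(c) If the $\nabla V_i$ span $\mathbb R^d$ at every point of $\mathcal K$, the two-sample scheme is a regular kernel with exponent $\beta_0$.*

Theorem 1 and Corollary 2 therefore apply to all three schemes. By part (b), resampling and reweighting have the same long-run rate function after calibration. In every dimension, their disagreement on the exponential scale is removed by one scalar factor.

Aligned resampling uses all $n$ gradients to compute $q$, but it suffices to recompute $q$ every $\lceil\eta^{-1/2}\rceil$ steps. The iterate moves by $O(\sqrt\eta)$ in between, so this gives an approximate run. The average cost is $1+O(n\sqrt\eta)$ sample gradients per step. The two-sample scheme never needs a full gradient, though its mean is a preconditioned gradient.

Finally, unbiasedness does not restrict which isolated minimizer is selected.

**Corollary 6.** *On an admissible landscape, let $z$ be a local minimizer that is isolated in $\mathcal K$. There is a regular scheme of the form (1) for which $\pi_\eta\to\delta_z$ weakly whenever $\eta\log N\to\infty$.*

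The proofs are in Appendix C.

## 6 Discussions

An, Ying and Zhu argued that the objective and the optimizer should be designed together. Theorems 1 and 3 turn this into an exact requirement: the exponent in (2) must be constant, or a function of the loss. Resampling can outperform reweighting on a particular landscape, but neither meets the requirement in general.

The results have limits. They concern exponential rates and give no prefactors. The run lengths are exponential in $1/\eta$, as in simulated annealing. Condition (K2) excludes interpolating minima, where all sample gradients vanish. Theorem 3 covers bounded memoryless rules, and its analogue for methods such as Adam is not addressed here.

## A Proofs in Section 3

### A.1 Limiting rate functions

Fix a regular kernel and approximate runs with $\liminf\eta\log N>0$. We use two standard facts about probability measures on a compact metric space (Dembo and Zeitouni, 1998, Lemma 4.1.23 and Section 4.3).

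First, every sequence $\eta\to0$ has a subsequence along which $\pi_\eta\asymp e^{-I/\eta}$, for some lower semicontinuous $I:\Omega\to[0,\infty]$ with $\min I=0$.

Second, along this subsequence, for continuous $\psi$, closed $F$, and any neighborhood $O$ of $x$,

$$\begin{aligned}\limsup\eta\log\int_Fe^{\psi/\eta}d\pi_\eta&\le\max_F(\psi-I),\\ \liminf\eta\log\int_Oe^{\psi/\eta}d\pi_\eta&\ge\psi(x)-I(x).\end{aligned} \tag{7}$$

Pass to such a subsequence, with $\eta\log N\to\lambda\in(0,\infty]$. Fix a finite $\mu\in(0,\lambda)$ and put $J=\min(I,\mu)$. Let $\mathbb E_k$ denote expectation given the past at step $k$. For bounded $f\ge0$, telescoping gives

$$\Big|\frac1N\sum_{k<N}\mathbb E\big[f(\theta_{k+1})-f(\theta_k)\big]\Big|\le\frac{\sup f}{N}. \tag{8}$$

For $V(x)<h$, write $p\in\partial J(x)$ if there is $\sigma\ge0$ such that

$$J(y)\ge J(x)+\langle p,y-x\rangle-\sigma|y-x|^2\quad\text{for }y\text{ near }x.$$

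**Lemma 7.** *If $p\in\partial J(x)$, then $\inf_{|y-x|<r}\Lambda(y,p)\le1$ for all small $r>0$. In particular, $\Lambda(x,p)\le1$ when $x\notin\mathcal K$.*

*Proof.* If $J(x)=\mu$, then $x$ maximizes $J$. This forces $p=0$, and the claim holds.

Otherwise $I(x)=J(x)<\mu$. Let

$$\psi(y)=I(x)+\langle p,y-x\rangle-(\sigma+1)|y-x|^2.$$

On a small closed ball $B_r\subset\{V<h\}$ around $x$, we have $\psi<\mu$ and $I(y)-\psi(y)\ge|y-x|^2$.

Suppose $\Lambda(\cdot,p)\ge1+2\epsilon$ near $x$, and take $f=e^{\psi/\eta}1_{B_r}$. For small $r$ and then small $\eta$, Taylor's formula gives

$$\mathbb E_kf(\theta_{k+1})\ge(1+\epsilon)f(\theta_k)\quad\text{when }\theta_k\in B_{r/2}.$$

Elsewhere we use $f(\theta_{k+1})\ge0$. Then (8) yields

$$\epsilon\int_{B_{r/2}}f\,d\pi_\eta\le\int_{B_r\setminus B_{r/2}}f\,d\pi_\eta+\frac{e^{\mu/\eta}}N.$$

By (7), $0\le\max(-r^2/4,\ \mu-\lambda)$, a contradiction. ∎

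**Lemma 8.** *Let $A$ be a locally Lipschitz vector field and $\rho$ a continuous function on an open set $O\subset\{V<h\}$. Suppose $\langle p,A(x)\rangle\le\rho(x)$ for all $x\in O$ and $p\in\partial J(x)$. Then every integral curve $\gamma:[0,T]\to O$ of $A$ satisfies*

$$J(\gamma(T))-J(\gamma(0))\le\int_0^T\rho(\gamma(t))\,dt.$$

*Proof.* Let $L_A$ be a Lipschitz constant of $A$ on a compact neighborhood of the curve. Define

$$j_\epsilon(t)=\min_{x\in\Omega}\Big[J(x)+\frac{e^{-2L_At}}{2\epsilon}|x-\gamma(t)|^2\Big].$$

Since $J$ is bounded, any minimizer $x_t$ is within $O(\sqrt\epsilon)$ of $\gamma(t)$, uniformly in $t$. Minimality gives

$$p_t:=e^{-2L_At}(\gamma(t)-x_t)/\epsilon\in\partial J(x_t).$$

The function $j_\epsilon$ is Lipschitz. Where it is differentiable,

$$j_\epsilon'(t)=\langle p_t,A(\gamma(t))\rangle-L_A|p_t|\,|x_t-\gamma(t)|\le\langle p_t,A(x_t)\rangle\le\rho(x_t).$$

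Integrate and let $\epsilon\to0$. By lower semicontinuity, $j_\epsilon(t)\to J(\gamma(t))$. ∎

We also use an elementary fact about roots. Suppose $F(z,t)$ is locally Lipschitz and convex in $t$, and $F(z_0,t_-)<0=F(z_0,t_0)$ for some $t_-<t_0$. Near $(z_0,t_0)$, the slopes of $F(z,\cdot)$ have a positive lower bound. Hence the root near $t_0$ is a locally Lipschitz function of $z$.

Consequently, on the part of $\Omega\setminus\mathcal K$ where $\beta$ is finite, both $\beta$ and the *ascent field*

$$A(\theta)=\nabla_p\Lambda\big(\theta,\beta(\theta)\nabla V(\theta)\big)$$

are locally Lipschitz. Also $\langle A,\nabla V\rangle>0$, since this is the slope of $b\mapsto\Lambda(\theta,b\nabla V)$ at $b=\beta(\theta)$.

**Lemma 9.** *(a) Suppose that on an open set $O\subset\{V<h\}$ the inequalities in (K1) and (K2) hold with constants $M,c$, and $|\nabla V|\le c/(2M^2)$. Then, for every segment $[x,y]\subset O$,*

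$$|J(x)-J(y)|\le\frac{4M}{c}\,|x-y|\max_{[x,y]}|\nabla V|.$$

*In particular, $J$ is continuous near $\mathcal K$ and constant on each component of $\mathcal K$.*

*(b) If an integral curve $\gamma$ of the ascent field runs from $x$ to $y$ in $\{V<h\}\setminus\mathcal K$, then*

$$J(y)-J(x)\le\int_\gamma\beta\,dV.$$

*Proof.* (a) The inequality $e^{-u}-1+u\ge u^2/(2+|u|)$ gives, on $O$,

$$\Lambda(\theta,p)-1\ge-M|\nabla V(\theta)|\,|p|+\frac{c|p|^2}{2+M|p|}. \tag{9}$$

The right side is continuous in $\theta$. By Lemma 7 it is nonpositive for $p\in\partial J(\theta)$. Thus $c|p|\le2M|\nabla V|+c|p|/2$, that is, $|p|\le(4M/c)|\nabla V|$. Apply Lemma 8 with the constant fields $\pm(y-x)$.

Along a Lipschitz path in $\mathcal K$, the increments of $J$ are then $O(|t-t'|^2)$. So $J$ is constant on the path.

(b) Let $p\in\partial J(\theta)$. Lemma 7 gives $\Lambda(\theta,p)\le1=\Lambda(\theta,\beta\nabla V)$. By convexity, $\langle p,A\rangle\le\beta\langle\nabla V,A\rangle$. Apply Lemma 8. ∎

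The next lemma gives bounds in the opposite direction.

**Lemma 10.** *Let $O\subset\Omega$ be relatively open, $\psi\in C^1(\mathbb R^d)$ and $v\in\mathbb R$. Suppose $E=O\cap\{\psi\le v\}$ is compact. Let $\Sigma\subset E$ be a nonempty compact set containing $\mathcal K\cap E$. Suppose that for each $\theta\in E\setminus\Sigma$ there is $b>0$ with*

$$\mathbb E_\theta\exp\big(-b\langle\nabla V,G\rangle+|\nabla\psi-b\nabla V|\,|G|\big)<1. \tag{10}$$

*Then every $x\in E$ with $\psi(x)<v$ satisfies*

$$I(x)-\psi(x)\ge\min\Big\{\min_\Sigma(I-\psi),\ \lambda-v\Big\}.$$

*Proof.* We may assume $x\notin\Sigma$. Take $0<r<\operatorname{dist}(x,\Sigma)$, and let $E_r$ be the set of points of $E$ at distance at least $r$ from $\Sigma$.

Put $f=e^{\psi/\eta}$ on $E$ and $f=e^{v/\eta}$ elsewhere. Then $f\le e^{v/\eta}$ on $\Omega$, and $f\le e^{\psi/\eta}$ on $O$. For small $\eta$, a step from $E$ ends in $O$.

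Whether or not a step is rejected, $V(\theta_{k+1})\le V(\theta_k-\eta G_k)$. Writing $\psi=bV+(\psi-bV)$, we obtain

$$\psi(\theta_{k+1})-\psi(\theta_k)\le-\eta b\langle\nabla V,G_k\rangle+\eta|\nabla\psi-b\nabla V|\,|G_k|+o(\eta),$$

with gradients evaluated at $\theta_k$.

By (K3) and compactness, finitely many values of $b$ give (10) on $E_r$ with a uniform margin. Hence there are $\epsilon,C>0$ such that, for small $\eta$,

$$\frac{\mathbb E_kf(\theta_{k+1})}{f(\theta_k)}\le\begin{cases}1-\epsilon,&\theta_k\in E_r,\\ C,&\theta_k\in E\setminus E_r,\\ 1,&\theta_k\notin E.\end{cases}$$

Now (8) gives

$$\epsilon\int_{E_r}f\,d\pi_\eta\le C\int_{E\setminus E_r}f\,d\pi_\eta+\frac{e^{v/\eta}}N.$$

The set $E_r$ is a relative neighborhood of $x$. Apply (7), then let $r\to0$ and use the lower semicontinuity of $I$. ∎

### A.2 Consequences of a constant exponent

Assume $\beta\equiv\beta_0$, and set $W=J-\beta_0V$. Both $V$ and $W$ are constant on each component of $\mathcal K$. Let $C(x)$ be the component of $\{V\le V(x)\}$ containing $x$. Every component of a sublevel set in $\Omega$ contains a critical point, namely a point where $V$ is least on it.

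**Lemma 11.** *(a) If $V(x)<h$, then $W(x)\le\max_{\mathcal K\cap C(x)}W$.*

*(b) If $J(x)<\mu$, then $W(x)\ge\min_{\mathcal K\cap C(x)}W$.*

*Proof.* (a) We may assume $x\notin\mathcal K$. Follow the ascent field backward from $x$. The loss decreases, so the curve stays in $C(x)$. By Lemma 9(b), $W\ge W(x)$ along it.

If the curve stayed away from $\mathcal K$, it would exist for all negative times, and $V$ would decrease at a rate bounded away from zero. This is impossible, so the curve accumulates at a point of $\mathcal K\cap C(x)$. The function $W$ is continuous there, which proves (a).

(b) As $s'\downarrow V(x)$, the components of $\Omega\cap\{V\le s'\}$ containing $x$ decrease to $C(x)$, because a nested intersection of compact connected sets is connected. Since $\mathcal K$ has finitely many components, they contain the same critical points as $C(x)$ once $s'$ is close to $V(x)$.

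Fix such an $s'$, and let $O$ be the component of $\Omega\cap\{V<s'\}$ containing $x$. Apply Lemma 10 with

$$\psi=bV,\qquad v=bs,\qquad \Sigma=\mathcal K\cap C(x),$$

where $0<b<\beta_0$ and $V(x)<s<s'$. Condition (10) holds by the definition of the exponent. Letting $b\uparrow\beta_0$ and $s\downarrow V(x)$ gives

$$I(x)-\beta_0V(x)\ge\min\Big\{\min_\Sigma(I-\beta_0V),\ \lambda-\beta_0V(x)\Big\}.$$

Since $I(x)=J(x)<\lambda$ and $I\ge J$, the claim follows. ∎

It remains to compare $W$ at different critical points. We do so by following the way sublevel sets merge.

**Lemma 12.** *Let $C$ be a component of $\{V\le s\}$ with $s\le h$, and let $w=\min_{\mathcal K\cap C}W$. If $w+\beta_0s<\mu$, then $W=w$ on $\mathcal K\cap C$.*

*Proof.* We use strong induction on the number of components of $\mathcal K$ in $C$. Let $s_0\le s$ be the least level at which $\mathcal K\cap C$ lies in a single component $C_0$ of $\{V\le s_0\}$. This level exists by the nested intersection property.

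Consider two kinds of compact pieces of $C_0$:

- the components $K\subset C_0$ of $\mathcal K$ at level $s_0$;
- the closures $\overline D$ of the components $D\subset C_0$ of $\{V<s_0\}$.

Each $D$ contains a critical point, so there are finitely many pieces. By the implicit function theorem, a noncritical point at level $s_0$ lies in exactly one $\overline D$. Thus the pieces cover $C_0$, and distinct pieces can meet only at critical points at level $s_0$.

Call $K$ *good* if $W=w$ on $K$. Call $\overline D$ *good* if $\min_{\mathcal K\cap D}W=w$. At least one piece is good.

Suppose $\overline D$ is good. Since $D$ is path connected, $\mathcal K\cap D$ lies in one component $C'\subset D$ of $\{V\le s'\}$ for some $s'<s_0$. By the minimality of $s_0$, the set $C'$ contains fewer critical components than $C$. The induction hypothesis gives $W=w$ on $\mathcal K\cap D$.

For $x\in D$ we have $C(x)\subset D$. Lemma 11(a) gives $W(x)\le w$, so $J(x)<\mu$. Lemma 11(b) then gives $W(x)=w$. By continuity near $\mathcal K$, every $K$ that meets $\overline D$ is good.

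Conversely, suppose a good $K$ meets $\overline D$ at $z$. For $x\in D$ tending to $z$, we have $W(x)\to w$, and eventually $J(x)<\mu$. Lemma 11(b) gives $\min_{\mathcal K\cap D}W\le w$. So $\overline D$ is good.

It follows that no good piece meets a piece that is not good. Since $C_0$ is connected, all pieces are good, and $W=w$ on $\mathcal K\cap C$. ∎

### A.3 Proof of Theorem 1

It suffices to prove (a) and (b) along each subsequence chosen in A.1.

(a) Choose $\mu\in(\beta_0(h-V_*),\lambda)$, and let $w=\min_{\mathcal K}W$. Lemma 11(b), applied at a zero of $I$, gives $w\le-\beta_0V_*$. So Lemma 12 applies to $C=\Omega$, and $W=w$ on $\mathcal K$.

Lemma 11(a) gives $W\le w$ on $\{V<h\}$. This set is dense in $\Omega$, so the bound extends to $\Omega$ by lower semicontinuity. Hence $J<\mu$ and $I=J$ everywhere. Lemma 11(b) now gives $I=\beta_0V+w$. Since $\min I=0$, we have $w=-\beta_0V_*$.

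(b) Choose $\mu\in(\beta_0H,\lambda)$. Suppose $I(x)=0$ and $V(x)>V_*$. By Lemma 11(b), some $z\in\mathcal K\cap C(x)$ satisfies

$$0\le J(z)\le\beta_0\big(V(z)-V(x)\big)\le0.$$

So $J(z)=0$ and $V(z)=V(x)$.

By the definition of $H$, there is $s\le h$ with $\beta_0(s-V(z))<\mu$ such that the component $C$ of $\{V\le s\}$ containing $z$ contains a point of lower loss. A minimizer $z'$ of $V$ on $C$ is critical, and $V(z')<V(z)$. Since $W(z)=-\beta_0V(z)$, Lemma 12 applies to $C$. It gives

$$J(z')=\beta_0\big(V(z')-V(z)\big)<0,$$

which is impossible. Thus $I$ has a positive minimum on the compact set $\Omega\cap\{V\ge V_*+\delta\}$.

(c) Here $I=\beta_0(V-V_*)$ and $\lambda=\infty$. Take $\mu>\max I$. At a noncritical $x$ with $V(x)<h$, we have $\beta_0\nabla V(x)\in\partial J(x)$. Lemma 7 gives $\Lambda(x,\beta_0\nabla V(x))\le1$.

Suppose the inequality is strict. Take

$$O=\Omega,\qquad \psi=\beta_0V-|\cdot-x|^2,\qquad v>\max_\Omega\psi,\qquad \Sigma=\{\theta\in\Omega:|\theta-x|\ge r\}.$$

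For small $r$, condition (10) holds with $b=\beta_0$. Lemma 10 then gives $0\ge r^2$, a contradiction. So (2) holds at $x$ with $\beta=\beta_0$. It extends to $\{V=h\}$ by continuity. ∎

### A.4 Proof of Corollary 2

On the block $N\le k<2N$, put $\eta=\gamma/\log N$ and absorb the factor $\eta_k/\eta$ into $G_k$. This factor tends to $1$ uniformly, so the block is an approximate run with $\eta\log N=\gamma$. By Theorem 1(b), the average of $\mathbb P(V(\theta_k)\ge V_*+\delta)$ over the block tends to zero. Summing over dyadic blocks proves the claim. ∎

**Remark 13.** Theorem 1(b) needs $\beta=\beta_0$ only on $\{V<h_0\}\setminus\mathcal K$, where $h_0\le h$ exceeds all critical values. Indeed, Lemmas 11 and 12 remain valid below level $h_0$. The gradient flow retracts $\Omega$ onto each sublevel set above the critical values, so $s(z)<h_0$. The proof above therefore excludes zeros of $I$ with $V_*<V<h_0$.

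Zeros with $V\ge h_0$ are excluded by Lemma 10 with $O=\Omega$, $\Sigma=\mathcal K$, $\psi=bV$, $v=b(h+1)$ and $b$ small. If the iterates stay bounded anyway, one may thus take $h$ so large that no step is ever rejected.

## B Proofs in Section 4

### B.1 Proof of Theorem 3(a)

The exponent of a rule is positive and locally Lipschitz, so $b$ is too. The function $U=\int_{V_*}^Vb(s)\,ds$ defines a landscape with the same $\Omega$ and $\mathcal K$, and the kernel is regular for it. Since $\nabla U=b(V)\nabla V$, the exponent relative to $U$ equals $1$. Apply Theorem 1(a) to $U$. ∎

### B.2 Proof of Theorem 3(b)

We build two wells of almost equal depth. The deeper one has the smaller exponent on its escape slope. Both are made very wide, so that the gradient on each slope is nearly constant.

**Step 1: two data points.** Since (4) fails, there are $(\ell^j,g^j)\in\mathbb R^n\times\mathcal C$, $j=1,2$, with $\bar\ell^1=\bar\ell^2$ and exponents $b_1<b_2$. Let $m^j$ be the mean gradients, and set

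$$u^j=m^j/|m^j|,\qquad \xi_i^j=g_i^j-m^j.$$

If $d=1$, we may assume $u^1=-u^2$. Otherwise, $(\ell^1,-g^1)$ has a different exponent from one of the two points, and we use that pair instead.

By continuity of the exponent, a small perturbation ensures that $\ell^1\ne\ell^2$ and $\xi^j\in\mathcal S$.

Write $\xi^j+v$ for $(\xi_i^j+v)_i$. Choose $M,c,\sigma>0$ such that, for both $j$:

- all points $(\ell,\xi^j+v)$ with $|\ell-\ell^j|\le3\sigma$ and $|v|\le3\sigma$ lie in $\mathbb R^n\times\mathcal A$;
- the inequalities in (R1) and (R2) hold at these points with constants $M,c$;
- $3\sigma<\min\{|m^j|,\ c/(2M^2)\}$.

For $0<s\le|m^j|$ we have $\xi^j+su^j\in\mathcal C$, because $\langle\xi_i^j+su^j,u^j\rangle\le\langle g_i^j,u^j\rangle<0$ for some $i$. Therefore

$$\{\xi^j+su^j:\ -\sigma\le s\le|m^j|\}\ \text{ is a compact subset of }\mathcal A. \tag{11}$$

We will choose $R$ large and then $\kappa$ small. Constants in $O(\cdot)$ are independent of both. Constants in $O_R(\cdot)$ may depend on $R$.

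**Step 2: the population loss.** Choose smooth functions $\phi_j$ on $\mathbb R$ that vanish on $[0,\infty)$ and whose derivatives satisfy:

- on $[-1,0]$, $\phi_j'$ decreases strictly from $|m^j|$ to $0$;
- on $[-R_j-1,-1]$, $\phi_j'=|m^j|$;
- on $(-\infty,-R_j-1]$, $\phi_j'$ is strictly increasing, is at least $-\sigma$, and vanishes at $-R_j-2$.

The first and third pieces are fixed up to translation. Choose $R_1,R_2$ so that $\min\phi_1=-R-1$ and $\min\phi_2=-R$. Then $|m^j|R_j=R+O(1)$.

Let $T=4+1/\kappa$. For $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, put $t_1=t$, $t_2=T-t$, and

$$\widetilde V(x)=\phi_1(t_1)+\phi_2(t_2)+\tfrac\kappa2|y|^2.$$

This function is coercive. Its critical set consists of the two well bottoms and the segment $[0,T]\times\{0\}$. Its unique global minimizer is $x_*=(-R_1-2,0)$. The regions

$$P_j=\{t_j\le1,\ \widetilde V\le1\}$$

have diameter $O_R(\kappa^{-1/2})$.

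Choose orthogonal matrices $Q_j$ of equal determinant, with $Q_1e_1=u^1$ and $Q_2e_1=-u^2$. Let $S(r)$ be a smooth path in $SO(d)$ that equals $Q_1^{-1}Q_2$ for $r\le T/3$ and the identity for $r\ge2T/3$. With $x_T=(T,0)$, define

$$\Psi(x)=Q_1\big(x_T+S(|x-x_T|)(x-x_T)\big).$$

This is a diffeomorphism, since the inner map rotates each sphere centered at $x_T$. For small $\kappa$, it is an isometry with linear part $Q_j$ on a neighborhood of $P_j$.

**Step 3: the group losses.** Let $\Xi^j$ be the $n\times d$ matrix with rows $(Q_j^T\xi_i^j)^T$. It has rank $d$, and its columns lie in $a^\perp$. Since $\dim a^\perp=n-1>d$, the set of all such matrices is path connected.

Choose a smooth path $\Xi(t)$ in this set such that:

- $\Xi=\Xi^1$ for $t\le1$, and $\Xi=\Xi^2$ for $t\ge T-1$;
- on $[2,T-2]$, $\Xi$ is constant with first column $\ell^2-\ell^1$;
- the two connecting pieces are fixed up to translation.

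Define

$$Z(t,y)=\int_0^t\Xi(r)e_1\,dr+\Xi(t)\begin{pmatrix}0\\y\end{pmatrix},\qquad V_i(\kappa\Psi(x))=\ell_i^1+\kappa\big(\widetilde V(x)+Z_i(x)\big).$$

The $V_i$ are smooth, and $V(\kappa\Psi(x))=\bar\ell^1+\kappa\widetilde V(x)$. For $x\in P_j$, the data at $\theta=\kappa\Psi(x)$ satisfy

$$\begin{aligned}(V_i)_i&=\ell^j+O_R(\sqrt\kappa),\\ \nabla V_i&=\xi_i^j+\nabla V,\\ \nabla V&=\phi_j'(t_j)\,u^j+O_R(\sqrt\kappa).\end{aligned} \tag{12}$$

For the first relation with $j=2$, we used that $[2,T-2]$ has length $1/\kappa$.

**Step 4: admissibility.** By (11) and (12), the gradients lie in $\mathcal A$ on $P_1\cup P_2$ when $\kappa$ is small. On the critical segment, $DZ(t,0)=\Xi(t)$ has rank $d$, so they lie in $\mathcal S$. These sets cover $\{\widetilde V\le0\}$.

Since $\mathcal A$ is open, the gradients lie in $\mathcal A$ on $\{\widetilde V\le\tilde h\}$ for some $\tilde h\in(0,1)$. This sublevel set is compact and connected. The ceiling $h=\bar\ell^1+\kappa\tilde h$ therefore gives an admissible landscape.

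The sequence $\theta_k/\kappa$ is an exact run on the landscape $\widetilde V\circ\Psi^{-1}$, with learning rate $\eta/\kappa$ and the same gradients and exponents. We apply A.1 to this run, with $\lambda=\infty$, and label points by their $x$-coordinates.

Write $\{\phi_j'\ge\sigma\}=[\alpha_j,\omega_j]$. On this interval, define

$$\beta_j(t)=\beta\big(\ell^j,\ \xi^j+\phi_j'(t)u^j\big).$$

Since $\beta_j=b_j$ on the linear part of $\phi_j$,

$$B_j:=\int_{\alpha_j}^{\omega_j}\beta_j\phi_j'\,dt=b_jR+O(1). \tag{13}$$

Take $\mu>B_2$.

**Step 5: leaving the deeper well.** Consider the part of $\{\widetilde V\le\tilde h\}$ where $\alpha_1\le t\le\omega_1$. By (12), the data there lie within $O_R(\sqrt\kappa)$ of a fixed compact subset of $\mathbb R^n\times\mathcal C$. So for small $\kappa$ the ascent field is bounded, and its $t$-component has a positive lower bound. Also, the exponent equals $\beta_1(t)+O_R(\sqrt\kappa)$.

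Follow the ascent field backward from $(\omega_1,0)$. The curve stays in $\{\widetilde V<0\}$. In time $O_R(1)$ it reaches a point $(\alpha_1,y_0)$, and $|y|=O_R(1)$ along it. Since $d\widetilde V=\phi_1'\,dt+\kappa\langle y,dy\rangle$, Lemma 9(b) gives

$$J(\omega_1,0)-J(\alpha_1,y_0)\le B_1+O_R(\sqrt\kappa).$$

Now consider the three segments

$$x_*\to(-R_1-2,y_0)\to(\alpha_1,y_0)\qquad\text{and}\qquad(\omega_1,0)\to(0,0).$$

For small $\kappa$, they lie in $\{\widetilde V\le0,\ |\nabla\widetilde V|\le2\sigma\}$. Lemma 9(a) applies near them with the constants of Step 1. On the first segment, $J$ changes by $O(\kappa|y_0|^2)$. The other two have length at most $1$. Thus, once $\kappa$ is small in terms of $R$,

$$J(0,0)\le J(x_*)+B_1+O(1). \tag{14}$$

Since $J$ is constant on the critical segment,

$$J(T,0)=J(0,0). \tag{15}$$

**Step 6: leaving the shallower well.** For $t_2\in[\alpha_2,\omega_2]$, define

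$$\psi=(1-1/R)\int_{\alpha_2}^{t_2}\beta_2\phi_2'\,dt.$$

Extend $\psi$ affinely to a strictly increasing $C^1$ function of $t_2$. In Lemma 10, take $O$ to be the whole state space, $v=(1-1/R)B_2$, and $\Sigma$ to be the part where $t_2\le\alpha_2$. Then $E$ is the part where $t_2\le\omega_2$.

On $E\setminus\Sigma$, choose $b=(1-1/R)\beta_2(t_2)$. If the errors in (12) are set to zero, the gradient mismatch in (10) vanishes and $b$ is below the exponent. So (10) holds with a margin that is uniform in $t_2\in[\alpha_2,\omega_2]$. By (R3), it still holds for small $\kappa$.

On $\Sigma$ we have $\psi\le0\le I$. Lemma 10 therefore gives $I\ge\psi$ wherever $t_2<\omega_2$.

Choose $x'$ on the axis $y=0$ with $t_2$ just below $\omega_2$, so that $\psi(x')\ge v-1$ and $\phi_2'\le2\sigma$ between $x'$ and $x_T$. Since $\mu>v$, we have $J(x')\ge v-1$. Lemma 9(a) gives

$$J(T,0)\ge(1-1/R)B_2-O(1). \tag{16}$$

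**Step 7: conclusion.** Combining (13)–(16),

$$J(x_*)\ge(b_2-b_1)R-O(1).$$

Fix $R$, and then $\kappa$, so that the right side is at least $2$. By Lemma 9(a), $I\ge J\ge1$ on a closed ball around $x_*$. The choices of $R$, $\kappa$ and the ball do not depend on the subsequence or on the initial distributions. The large deviation upper bound on this ball proves (b). ∎

### B.3 Proof of Corollary 4

The scaling assumption gives $\beta(\ell,sg)=s^{-2}\beta(\ell,g)$, so (4) fails.

It remains to check that the listed methods are rules. This is immediate for (1) with fixed positive $q$.

For $q_i\propto a_i|g_i|$, put $r=\sum_ia_i|g_i|>0$. Then

$$|G|=r,\qquad \mathbb EG=m,\qquad \mathbb E[GG^T]=r\sum_{g_i\ne0}a_i\,g_ig_i^T/|g_i|.$$

These identities give (R1) and (R2). The map $(r,g_i)\mapsto|g_i|f(rg_i/|g_i|)$, extended by zero at $g_i=0$, is locally Lipschitz uniformly over 1-Lipschitz $f$ with $f(0)=0$. This gives the Lipschitz condition in (R3). Any group with $\langle g_i,m\rangle<0$ is drawn with positive probability.

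Averaging a fixed number of independent draws preserves (R1)–(R3). ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 5

(a) Let $\Phi(t)$ be the left side of (5). It is convex on $[0,1)$, because $q\mapsto qe^{-u/q}$ is convex on $q>0$ for every real $u$. Hoeffding's lemma gives

$$\Phi(0)\le\exp\big(-\beta_0|m|^2+\tfrac12\beta_0^2L^2|m|^2\big)<1.$$

By admissibility, some $s_i$ is negative. For this $i$ we have $q_i=(1-t)a_i$, so $\Phi(t)\to\infty$ as $t\uparrow1$. Hence (5) has a unique root. By the fact about roots in A.1, it is locally Lipschitz on $\Omega\setminus\mathcal K$. Together with unbiasedness, this proves (K3).

To bound the weights, apply $e^{-u}\ge1-u+\frac12(u^-)^2$ to each term of (5):

$$1\ge1-\beta_0|m|^2+\frac{\beta_0^2|m|^2}{2(1-t)}\sum_ia_i(s_i^-)^2.$$

Therefore

$$1-t\ge\frac{\beta_0}{2}\sum_ia_i(s_i^-)^2.$$

The right side is bounded away from zero on $\Omega\setminus\mathcal K$. Near $\mathcal K$, this holds because $\min_{|u|=1}\sum_ia_i(\langle g_i,u\rangle^-)^2$ is continuous in $g$ and positive on $\mathcal S$. Away from $\mathcal K$, it follows from admissibility and compactness.

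So the weights $a_i/q_i\le1/(1-t)$ are bounded, and (K1) follows. The inequality $\mathbb E[GG^T]\succeq\sum_ia_i^2g_ig_i^T$ gives (K2). Finally, (5) is exactly (2) with $\beta=\beta_0$.

Conversely, suppose a regular kernel of the form (1) satisfies (3) for exact runs with $\eta\log N\to\infty$. By (K2), the gradients span at critical points. By Theorem 1(c), the exponent is finite at all other points, so some $\langle g_i,m\rangle$ is negative there. The landscape is thus admissible.

(b) Multiplying $G$ by a positive number divides its exponent by that number. The new exponent is therefore $\beta_0$. The multiplier is positive and locally Lipschitz on $\mathbb R^n\times\mathcal C$.

Near a point of $\mathbb R^n\times\mathcal S$, Hoeffding's lemma gives $\beta(\ell,g)\ge2/M^2$. Inequality (9), with $p=\beta(\ell,g)m$, gives $\beta(\ell,g)\le4M/c$ there. Hence the multiplier is locally bounded above and away from zero, and (R1)–(R3) are preserved. Theorem 3(a) gives faithfulness.

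(c) Formula (6) is a density because $\beta_0|\langle g_i,g_j\rangle|\le1$. It is affine in $g_j$. So, given $i$ alone, $X$ has density

$$\tfrac12\big(1+\tau\operatorname{sgn}(x)(1-|x|)\big),\qquad \tau=\beta_0\langle g_i,m\rangle.$$

For $\tau\ne0$, integration by parts gives

$$\mathbb E[e^{-\tau X}\mid i]=\frac{\sinh\tau}{\tau}-\tau\int_0^1(1-x)\sinh(\tau x)\,dx=\frac{\sinh\tau}{\tau}+1-\frac{\sinh\tau}{\tau}=1.$$

The same value holds trivially for $\tau=0$. Averaging over $i$ gives (2) with $\beta=\beta_0$.

Also, $\mathbb E[X\mid i]=\tau/6$ and $\mathbb E[X^2\mid i]=1/3$. With $\Gamma=\sum_ia_ig_ig_i^T$, we obtain

$$|G|\le L,\qquad \mathbb EG=\tfrac{\beta_0}{6}\,\Gamma m,\qquad \mathbb E[GG^T]=\tfrac13\Gamma.$$

These identities give (K1), and the spanning assumption gives (K2). By Jensen's inequality, $\langle\Gamma m,m\rangle\ge|m|^4$. The density and the vectors $g_i$ are Lipschitz in $\theta$, so (K3) holds. ∎

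### C.2 Proof of Corollary 6

For small $\delta>0$, the component $D$ of $\{V<V(z)+\delta\}$ containing $z$ has closure in $\{V<h\}$ and contains no other critical point. Choose a smooth nonincreasing function $\chi$ that vanishes on $[V(z)+\delta/2,\infty)$ and satisfies $\chi(V(z))>V(z)-V_*$.

Set $U=V-\chi(V)$ on $D$ and $U=V$ elsewhere. Then $U$ is a landscape with the same $\Omega$ and $\mathcal K$, and $z$ is its unique global minimizer. Moreover, $\nabla U=\rho\nabla V$ for a smooth function $\rho\ge1$.

Choose $\beta_0>0$ with $\beta_0L^2\max_\Omega\rho\le1$. Use aligned resampling with $\beta_0\rho(\theta)$ in place of $\beta_0$ in (5). The proof of Theorem 5(a) applies unchanged and shows that this unbiased kernel is regular, for $V$ and hence for $U$. Its exponent relative to $U$ is the constant $\beta_0$. Theorem 1(a), applied to $U$, gives $\pi_\eta\to\delta_z$. ∎
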